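\documentclass[pre,aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xa}{x_{\rm alg}}
\newcommand{\xo}{x_{\rm opt}}

\begin{document}

\title{Collapse-ordered attack of random $K$-core: Sharp threshold for stable algorithms at large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An attack set of a graph is a set of vertices whose deletion leaves no $K$-core. We determine how small an attack set a stable algorithm can find on regular random and Erd\H{o}s-R\'enyi graphs of large constant degree $D$, for $2\le K=O(\ln D)$. An algorithm is stable if rewiring two random edges changes its output in $o(N)$ of the $N$ vertices on average; all local message-passing algorithms are stable. For fixed $K\ge2$ the threshold for the relative attack size is $1-[\ln D+(1+o(1))\sqrt{(K-1)\ln D\,\ln\ln D}\,]/D$. For $K\sim\kappa\ln D$ it is $1-(\xa(\kappa)+o(1))\ln D/D$, where $\xa$ is given by an explicit convex program. In both regimes a linear-time local algorithm reaches the threshold by choosing the surviving vertices in the order in which they will collapse. Beyond the threshold every stable algorithm fails with probability tending to one. We also compute the true minimum to leading order, and show that it is strictly smaller.
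\\
Key words: $K$-core collapse, algorithmic threshold, overlap gap, layered packing, random graph
\end{abstract}

\maketitle

\section{Introduction}

Repeatedly pruning the vertices of degree less than $K$ from a graph leaves its $K$-core. The attack problem asks for the fewest deletions after which pruning consumes the whole graph. It contains the vertex cover problem ($K=1$) and the feedback vertex set problem ($K=2$), which underlies network dismantling~\cite{BDSZ}. For general $K$ it is the optimal seeding problem of a threshold cascade~\cite{GS}.

Zhou~\cite{Zhou} replaced the pruning dynamics by a static packing of cycle-trees and derived the message-passing algorithm {\tt CTGA}, which in simulations improves on the greedy algorithm of Ref.~\cite{SPZ}. A version with several layers does better still~\cite{ZZ}. For $K\ge3$ all these algorithms stay above the cavity predictions of Ref.~\cite{GS}. This raises three questions. How far can algorithms of this kind go? Which static patterns does the best one build? Does it reach the minimum?

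The sharp answers known to us concern the leading order at large degree $D$, for independent sets and forests. The largest independent set has density about $2\ln D/D$~\cite{Frieze,FL}. Following Gamarnik and Sudan~\cite{GaSu}, Rahman and Vir\'ag~\cite{RV} showed that local algorithms reach only half of it. Wein~\cite{Wein} extended this to low-degree polynomials, and Huang and Sellke~\cite{HS} to degree $o(N)$ with vanishing success probability. Rahman~\cite{Rahman} proved the same factor of one half for locally constructed induced forests; see Ref.~\cite{HW} for constructions. At this order the dependence on a fixed $K$ is invisible.

In the present work we answer the three questions for stable algorithms, at large $D$ and $2\le K=O(\ln D)$. For fixed $K$ we find the second term of the threshold with its exact constant, which is new already for feedback vertex sets. For $K$ of order $\ln D$ the factor of one half is replaced by a function that tends to $1/2$ at one end of the range and to $1$ at the other. The optimal algorithm reverses the natural greedy rule. That rule accepts a vertex if it has fewer than $K$ accepted neighbors, so the vertex accepted last collapses first. It is better to choose first the vertices that collapse first, and to let the later choices keep their degrees low. For fixed $K$ two layers suffice, whereas the single-layer packing of Ref.~\cite{Zhou} falls short when $K\ge3$.

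\section{Minimum attack set and stable algorithms}

Let $\Gamma$ be a set of deleted vertices, of relative size $\rho=|\Gamma|/N$. The other vertices are \emph{occupied} and form a set $A$. We call $A$ \emph{core-free}, and $\Gamma$ an attack set, if the subgraph induced by $A$ has no $K$-core. Pruning a core-free set one vertex at a time gives a \emph{collapse order}, in which each vertex is the earlier end of at most $K-1$ edges. Throughout,
\[
k=K-1,\qquad L=\ln D,\qquad \nu=N/D .
\]

We generate both ensembles from $DN$ half-edges, with $D$ an integer and $DN$ even. In the Erd\H{o}s-R\'enyi (ER) ensemble the owners of the half-edges are independent uniform vertices. In the regular random (RR) ensemble they are uniform subject to every vertex owning $D$ half-edges. An independent uniform perfect matching of the half-edges gives the graph $G$. Loops and multiple edges are kept; their expected number is bounded in $N$. The limit $N\to\infty$ is always taken first. The symbols $o(N)$ and ``with high probability'' refer to this limit, and other $o(\cdot)$ symbols refer to $D\to\infty$. We ignore the rounding of set sizes.

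A \emph{move} picks two half-edges independently and uniformly and exchanges their places in the matching. Let $G'$ arise from $G$ by one move. A randomized algorithm with occupied set $A(G)$ is \emph{stable} if
\begin{equation}
\E\,\bigl|A(G)\,\triangle\,A(G')\bigr|=o(N),
\label{eq:stable}
\end{equation}
where both runs use the same internal randomness. This is a form of sublinear average sensitivity~\cite{VY}. It puts no bound on the running time, and it survives any final correction of $o(N)$ vertices. There are two main examples.

First, a \emph{local} algorithm decides each vertex from its neighborhood of radius $r$ and independent random labels on it. A move affects $O(D^r)$ decisions on average, so the algorithm is stable if $D^r=o(N)$. This covers {\tt CTGA} when it is run with boundedly many decimation steps, message updates and pruning sweeps, and with preset deletion levels.

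Second, in the ER ensemble, let $f=(f_1,\dots,f_N)$ consist of polynomials of degree $d=o(N)$ in the adjacency entries, with $\E\|f\|^2=O(N)$. Occupy $v$ if $f_v$ exceeds an independent uniform number in $[0,1]$. By the Efron-Stein decomposition, resampling one random edge changes $f$ by $O(d)$ in mean squared norm, hence by $o(N)$ in mean $\ell_1$ norm. Resampling the two moved edges takes $G$ and $G'$ to a common graph, so (\ref{eq:stable}) follows.

\begin{theorem}[small $K$]\label{th:small}
Let $K=K(D)\ge2$ satisfy $K=o(\ln D)$, and put
\[
\Lambda=\ln(L/k),\qquad y=\sqrt{kL\Lambda}.
\]
For every $\epsilon>0$ and all large $D$, the following hold in both ensembles.

(a) A linear-time local algorithm returns, with high probability, an attack set with $1-\rho\ge[L+(1-\epsilon)y]/D$.

(b) For every stable algorithm, the probability of returning an attack set with $1-\rho\ge[L+(1+\epsilon)y]/D$ tends to zero.

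(c) If the occupied set must also carry a single-layer cycle-tree packing in the sense of Ref.~\cite{Zhou}, then (b) holds with $k$ replaced by $K/2$.
\end{theorem}

For larger $K$, let $J(w)=w\ln w-w+1$, which is convex and decreases from $1$ to $0$ on $[0,1]$. For $\kappa>0$ define $\xa(\kappa)$ as the supremum of those $x$ for which some measurable function $W(s,t)\in[0,1]$ on $0<s<t<x$ satisfies
\begin{equation}
\int_s^x W(s,t)\,dt\le\kappa\quad\text{for all }s,
\qquad
\int_0^t J\bigl(W(s,t)\bigr)\,ds\le1\quad\text{for all }t .
\label{eq:program}
\end{equation}

\begin{theorem}[logarithmic $K$]\label{th:log}
Let $K/\ln D\to\kappa\in(0,\infty)$. For every $\epsilon>0$ and all large $D$, the following hold in both ensembles.

(a) A linear-time local algorithm returns, with high probability, an attack set with $1-\rho\ge(\xa(\kappa)-\epsilon)L/D$.

(b) For every stable algorithm, the probability of returning an attack set with $1-\rho\ge(\xa(\kappa)+\epsilon)L/D$ tends to zero.
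\end{theorem}

Finally, put $\xo(0)=2$, and for $\kappa>0$ put $\xo(\kappa)=\kappa e^{\ell}$, where $\ell>0$ solves $\kappa(\sinh\ell-\ell)=1$.

\begin{theorem}[the minimum]\label{th:opt}
Let $K\ge2$ and $K/\ln D\to\kappa\in[0,\infty)$. For every $\epsilon>0$ and all large $D$, in both ensembles, the minimum attack set satisfies $|(1-\rho)D/L-\xo(\kappa)|\le\epsilon$ with high probability. Moreover $\xa(\kappa)<\xo(\kappa)$ for every $\kappa>0$. The ratio $\xa/\xo$ tends to $1/2$ as $\kappa\to0$ and to $1$ as $\kappa\to\infty$.
\end{theorem}

\section{Layered packing model}

In (\ref{eq:program}) the variables $s$ and $t$ are positions in the collapse order, in units of $L\nu$ vertices, and $W$ is the edge density relative to $D/N$. The first constraint expresses collapse. The second says that a fresh vertex has the required edges to its predecessors with probability at least about $1/D$. Sequential budgets of this kind also govern the search for dense submatrices~\cite{GL,BGG}. Here the order in which an algorithm makes its choices, if it has one, need not be related to the collapse order, and we must show that no other strategy helps.

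Rescale the interval to length one and cut it into $H$ layers. Define
\begin{equation}
c_H=\min_{W_{ab}\in[0,1]}\ \max\Bigl\{\max_a\frac1{\kappa H}\sum_{b>a}W_{ab},\ \max_b\frac1H\sum_{a<b}J(W_{ab})\Bigr\},
\label{eq:cH}
\end{equation}
where $1\le a<b\le H$. For $\lambda,\mu\ge0$ let
\[
\psi(\lambda,\mu)=\min_{0\le w\le1}\{\lambda w+\mu J(w)\}=\mu\bigl(1-e^{-\lambda/\mu}\bigr),\qquad\psi(\lambda,0)=0 .
\]
This function is nondecreasing in both arguments. Its derivative $\partial_\mu\psi=1-(1+\lambda/\mu)e^{-\lambda/\mu}$ is an increasing function of $\lambda/\mu$.

\begin{lemma}\label{le:dual}
We have $c_H\le1/\xa\le c_H+1/H$. There are $\lambda_1\ge\dots\ge\lambda_H\ge0$ and $0\le\mu_1\le\dots\le\mu_H$ with
\begin{equation}
\kappa\sum_a\lambda_a+\sum_b\mu_b=1,\qquad\sum_{a<b}\psi(\lambda_a,\mu_b)=Hc_H .
\label{eq:dual}
\end{equation}
\end{lemma}

\begin{proof}
Averaging a solution of (\ref{eq:program}) over the off-diagonal blocks gives $c_H\le1/x$, by convexity of $J$. Conversely, extend a minimizer of (\ref{eq:cH}) by $W=0$ on the diagonal blocks. This adds at most $1/H$ to the second expression in (\ref{eq:cH}), so $x=(c_H+1/H)^{-1}$ is feasible.

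Write the maximum in (\ref{eq:cH}) as a maximum over convex combinations, with weights $\kappa\lambda_a$ and $\mu_b$. The minimax theorem gives nonnegative $\lambda,\mu$ satisfying (\ref{eq:dual}), which maximize $\sum_{a<b}\psi(\lambda_a,\mu_b)$ under the normalization. If $\lambda_a<\lambda_{a+1}$, exchanging them changes this sum by $\psi(\lambda_{a+1},\mu_{a+1})-\psi(\lambda_a,\mu_{a+1})\ge0$. If $\mu_b>\mu_{b+1}$, exchanging them changes it by $\psi(\lambda_b,\mu_b)-\psi(\lambda_b,\mu_{b+1})\ge0$. So both sequences may be sorted.
\end{proof}

We next measure how atypical a part of an occupied set is. For a symmetric function $g\ge0$ on ordered pairs of vertices, define the \emph{score}
\begin{equation}
\sigma_G(g)=\frac{D}{2N}\sum_{u,v}\bigl(1-e^{-g(u,v)}\bigr)-\sum_{\text{edges }uv\text{ of }G}g(u,v).
\end{equation}
Scores of functions with disjoint supports add. A \emph{test} on $A$ is such a function that vanishes outside $A^2$, depends only on the classes of its arguments in some partition of $A$ into at most $Q$ classes, and takes its values in a prescribed finite list. The number $Q$ will not depend on $D$ or $N$, and the list will not depend on $N$.

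We call $A$ \emph{$(m,\Delta)$-rigid} if every $S\subset A$ with $|S|=m$ has a test of score at least $mL+\Delta$ that is supported on pairs meeting $S$. Choosing $m$ new vertices supplies entropy at most $mL$, and rigidity says that this never pays for their edges.

\begin{lemma}\label{le:rigid}
The following hold in every graph on $N$ vertices, for large $D$ and $N$.

(i) Let $k/L\to\kappa>0$ and $x>\xa(\kappa)$. There are $H$, $Q$ and $\delta>0$, depending only on $x$ and $\kappa$, such that every core-free set of $n=xL\nu$ vertices is $(m,\delta nL)$-rigid for some $m\in\{n/H,2n/H,\dots,n\}$.

(ii) Let $k$ be real with $1\le k=o(L)$, and let $\epsilon>0$. Every set of $n=[L+(1+\epsilon)y]\nu$ vertices spanning at most $kn$ edges is $(y\nu,\,\epsilon y^2\nu/2)$-rigid, with $Q=2$.
\end{lemma}

\begin{proof}
(i) Choose $H$ with $xc_H>1$, and take $\lambda,\mu$ from Lemma~\ref{le:dual}. Put $\delta=(xc_H-1)/(2H)$, $Q=H2^H$, and $\pi_b=\mu_b-\mu_{b-1}\ge0$ with $\mu_0=0$. The list of values consists of $0$ and the ratios of the $\lambda_a$ to the nonzero subset sums of the $\pi_b$.

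Suppose that a core-free set $A$ violates the claim. Then for each $b$ there is $S_b\subset A$ of size $n(H-b+1)/H$ all of whose tests have score below $|S_b|L+\delta nL$. Cut a collapse order of $A$ into $H$ equal layers. For $u,v\in A$ let $\lambda(u,v)=\lambda_a$, where $a$ is the layer of the earlier vertex, and let
\[
I_v=\{b:v\in S_b\},\qquad\mu(u,v)=\sum_{b\in I_u\cup I_v}\pi_b .
\]
We claim that, summing over unordered pairs of distinct vertices of $A$,
\begin{equation}
\sum_{\{u,v\}}\psi\bigl(\lambda(u,v),\mu(u,v)\bigr)\ \ge\ \frac{n^2}{H^2}\sum_{a<b}\psi(\lambda_a,\mu_b).
\label{eq:compress}
\end{equation}

To prove this, take $u$ earlier than $v$ with $I_u\not\subset I_v$, and replace $(I_u,I_v)$ by $(I_u\cap I_v,\,I_u\cup I_v)$. The sizes $|S_b|$ and the term of the pair $\{u,v\}$ do not change. For a third vertex $z$, the value $\mu(u,z)$ falls and $\mu(v,z)$ rises by the same amount, namely the sum of $\pi_b$ over $I_u\setminus(I_v\cup I_z)$. The new $\mu(u,z)$ is at most the old $\mu(v,z)$, and $\lambda(u,z)\ge\lambda(v,z)$. Since $\partial_\mu\psi$ increases with $\lambda/\mu$, the term of $\{u,z\}$ loses at least as much as the term of $\{v,z\}$ gains. So the left side of (\ref{eq:compress}) does not increase.

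Each replacement moves memberships to a later vertex, so the process ends. It ends with $S_b$ equal to the union of the layers $b,\dots,H$. Then $\mu(u,v)=\mu_b$ for vertices in layers $a<b$, which proves (\ref{eq:compress}).

Return to the original sets. For $\pi_b>0$ let $g_b(u,v)=\lambda(u,v)/\mu(u,v)$ on the pairs of $A$ meeting $S_b$, and $g_b=0$ elsewhere. This is a test. Each vertex is the earlier end of at most $k$ edges, so (\ref{eq:compress}) and (\ref{eq:dual}) give
\[
\sum_b\pi_b\,\sigma_G(g_b)\ \ge\ \frac{D}{2N}\sum_{u,v\in A}\psi\bigl(\lambda(u,v),\mu(u,v)\bigr)-\frac{kn}{H}\sum_a\lambda_a\ \ge\ \frac{nL}{H}\Bigl(xc_H-\frac kL\sum_a\lambda_a\Bigr).
\]
By the choice of the $S_b$, and since $\sum_b\pi_b\le1$, the left side is at most $(nL/H)(\sum_b\mu_b+\delta H)$. Hence $xc_H\le1+\delta H+o(1)$, contradicting the definition of $\delta$.

(ii) Note that $\Lambda\to\infty$ and $y=o(L)$. Given $S$, let $g=\Lambda/2$ on the pairs of $A$ meeting $S$. Then
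\[
\frac{\sigma_G(g)}{\nu}\ \ge\ \Bigl[Ly+(1+\epsilon)y^2-\frac{y^2}2\Bigr]\bigl(1-\sqrt{k/L}\,\bigr)-(1+o(1))\frac{kL\Lambda}2\ =\ Ly+(\epsilon-o(1))y^2,
\]
because $kL\Lambda=y^2$ and $Ly\sqrt{k/L}=y^2/\sqrt\Lambda$.
\end{proof}

\section{Collapse-ordered attack}

Both algorithms assign each vertex independently to a round, in which it may become occupied. The number of rounds does not depend on $N$, so the algorithms are local and take time $O(N)$. By local convergence, the occupied fraction converges in probability to the probability that the root of the limiting tree is occupied. This tree is the $D$-regular tree or the Poisson($D$) Galton-Watson tree. The same occupied fraction is therefore obtained, in expectation, on every $D$-regular graph of large enough girth.

A \emph{branch} is the subtree hanging from a neighbor of the root; its own root has $D-1$, or Poisson($D$), children. A vertex has no influence before its round. Given its round, its branches therefore evolve independently until then. Suppose that a branch root has one of boundedly many exclusive states with probabilities $p_a/D$, where $p_a=O(L)$. The probability that exactly $j_a=O(L)$ neighbors have state $a$, for every $a$, is then
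\begin{equation}
\bigl(1+O(L^2/D)\bigr)\prod_a e^{-p_a}\frac{p_a^{j_a}}{j_a!}.
\label{eq:poisson}
\end{equation}
This holds for the root of the tree and also for the children of a branch root. In particular the two kinds of root have the same probability of being occupied in a given round, up to a factor $1+O(L^2/D)$.

\begin{proof}[Proof of Theorem~\ref{th:small}(a)]
Let $\epsilon<1/2$ and $T=D^4$. A vertex is assigned to each of the rounds $1,\dots,T$ with probability $1/(LT)$, and otherwise to no round. Let $\alpha_t/D$ be the probability that a branch root is occupied after round $t$, and put
\[
j(\alpha)=\bigl\lceil(2+\epsilon)\,(\alpha-L+3\ln L)_+/\Lambda\bigr\rceil .
\]
The rounds continue as long as $\alpha_{t-1}<L+(1-\epsilon)y$. In round $t$, a vertex of that round becomes occupied if it has exactly $j(\alpha_{t-1})$ occupied neighbors and all of them are open. It is \emph{early} if this number is zero and \emph{late} otherwise. A vertex is \emph{open} if it is early and has fewer than $k$ late neighbors.

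At the end we delete every vertex that has a loop, a multiple edge, or another vertex of its own round within distance two. This costs a fraction $O(D^{-2})$ of the vertices. In what remains, the early vertices form an independent set, so do the late ones, and each early vertex has at most $k$ neighbors. The set therefore collapses in two pruning sweeps.

It remains to show that $\alpha_t$ reaches its target within $T$ rounds. The increments of $\alpha_t$ are at most one. Counting the edges between early and late vertices from their late ends, their number per $\nu$ vertices never exceeds
\[
(1+o(1))\int_0^{L+(1-\epsilon)y+1}j(\alpha)\,d\alpha=(1+o(1))\Bigl(1+\frac\epsilon2\Bigr)(1-\epsilon)^2\,kL .
\]
An early vertex that is not open uses at least $k$ of these edges. In the ER case a branch has the law of the tree. In the RR case a branch root evolves like the root of the tree conditioned on one given neighbor having no round, an event of probability $1-1/L$. So, for large $D$, a branch root is early but not open with probability at most $(1-\epsilon)L/D$.

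Consider a round before the target is reached. Write $\alpha=\alpha_{t-1}$ and $j=j(\alpha)$, and let $\beta/D$ be the probability that a branch root is open. If $j>0$, a branch root is early with probability at least $(L-3\ln L)/D$, so $\beta\ge\epsilon L/2$. Also $j\le6y/\Lambda+1\le\sqrt{kL}$. Hence
\[
\ln(\beta/j)\ge\Lambda/2-\ln(2/\epsilon)\ge\Lambda/(2+\epsilon),
\qquad
e^{-\alpha}\frac{\beta^j}{j!}\ge e^{-\alpha}\Bigl(\frac\beta j\Bigr)^{j}\ge\frac{L^3}{D}.
\]
If $j=0$, then $e^{-\alpha}\ge L^3/D$ directly. By (\ref{eq:poisson}), $\alpha_t-\alpha_{t-1}\ge L^2/(2T)$ in both cases. Since $L^2/2>L+y$, the target is reached. The final occupied fraction is at least $[L+(1-\epsilon)y-o(1)]/D$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:log}(a)]
Fix $0<x<\xa$. Choose $H$ with $x/H+\kappa x/\xa<\kappa$, and let $W_{ab}$ minimize (\ref{eq:cH}). Put $p=xL/H$ and $j_{ab}=\lfloor W_{ab}\,p\rfloor$. Each vertex picks a uniform round $b\in\{1,\dots,H\}$. It is eligible if it has exactly $j_{ab}$ neighbors in layer $a$ for every $a<b$. An eligible vertex joins layer $b$ with probability $q_b$, chosen so that a branch root belongs to layer $b$ with probability exactly $p/D$. This choice is possible by induction on $b$: by (\ref{eq:poisson}), Stirling's formula and Lemma~\ref{le:dual}, the probability of being eligible is
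\[
\exp\Bigl(-p\sum_{a<b}J(W_{ab})+o(L)\Bigr)\ \ge\ D^{-x/\xa-o(1)}\ \ge\ Hp/D .
\]
At the end we delete every vertex with degree at least $K$ into the union of its own layer and the later ones. The remainder collapses layer by layer.

Condition on the root lying in layer $a$, and on which of its neighbors lie in each earlier layer. The other neighbors are independent. By (\ref{eq:poisson}), each joins layer $a$ with probability $(1+o(1))p/D$. It joins a layer $b>a$ with probability $(1+o(1))j_{ab}/D$, since it needs one child fewer in layer $a$. The degree of the root into the layers $a,\dots,H$ is thus binomial or Poisson, with mean at most
\[
(1+o(1))\,p\,\Bigl(1+\sum_{b>a}W_{ab}\Bigr)\le\Bigl(\frac xH+\frac{\kappa x}{\xa}+o(1)\Bigr)L .
\]
By Chebyshev's inequality it reaches $K$ with probability $o(1)$. The final occupied fraction is $(x-o(1))L/D$.
\end{proof}

\section{Barrier for stable algorithms}

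We follow the output of an algorithm while the graph is slowly rewired, and record a solution whenever it contains $m$ vertices not recorded before. This ladder is due to Wein~\cite{Wein}. The device for keeping an algorithm successful along the whole path is due to Huang and Sellke~\cite{HS}. The new ingredients are Lemma~\ref{le:rigid}, which finds the right step size $m$, and a finer count of the recycled vertices, which gives the constant in Theorem~\ref{th:small}.

\begin{lemma}\label{le:moment}
Fix matchings $M_1,\dots,M_R$ of the half-edges, and let $G_1,\dots,G_R$ be the graphs they define with one random choice of owners. Let $U$ be a set of $\zeta N$ vertices. Let $g_1,\dots,g_R\ge0$ be symmetric functions that vanish outside $U^2$ and depend only on a partition of the vertices into $Q'$ classes. Suppose that for all $i<j$ either $g_ig_j\equiv0$ or $|M_i\cap M_j|\le\eta N$. Then, in both ensembles,
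\[
\E\exp\Bigl(\sum_i\sigma_{G_i}(g_i)\Bigr)\le(DN+1)^{Q'}\exp\bigl(R^2(D\zeta^3+\eta)N\bigr).
\]
\end{lemma}

\begin{proof}
Take independent owners first. For an edge $e$ of $\bigcup_iM_i$, let $g_e$ be the sum of the $g_i$ with $e\in M_i$, evaluated at the owners of the two ends. Put $\xi_e=\E(1-e^{-g_e})$. We multiply in the factors $e^{-g_e}$ one at a time.

Under the law tilted by the factors already included, each half-edge is owned by $U$ with probability at most $\zeta$, because an owner outside $U$ makes all its factors equal to one. So, with probability at least $1-2R\zeta$, no other half-edge adjacent in $\bigcup_iM_i$ to an end of the next edge $e$ is owned by $U$. Given this event, the ends of $e$ have independent uniform owners. It follows that
\[
\E\prod_ee^{-g_e}\le\exp\Bigl(-(1-2R\zeta)\sum_e\xi_e\Bigr).
\]
Now $\sum_e\xi_e\le RDN\zeta^2/2$, and inclusion-exclusion gives
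\[
\sum_e\xi_e\ge\sum_i\frac{D}{2N}\sum_{u,v}\bigl(1-e^{-g_i(u,v)}\bigr)-R^2\eta N .
\]
This proves the ER case. In the RR case the classes of the owners have the same law, conditioned on the class counts being equal to their means. These are the most likely counts among at most $(DN+1)^{Q'}$ possibilities, which gives the prefactor.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:small}(b),(c) and \ref{th:log}(b)]
For Theorem~\ref{th:log} we use case (i) of Lemma~\ref{le:rigid} with $x=\xa+\epsilon$, and for Theorem~\ref{th:small} case (ii) with $\epsilon<1$. Every $n$ vertices of a core-free set span at most $kn$ edges. In a single-layer cycle-tree packing each occupied vertex has at most one outgoing arrow and at most $K-2$ arrow-free edges to occupied vertices. Every $n$ of its vertices therefore span at most $Kn/2$ edges, and (c) is case (ii) with $k=K/2$.

Replace the output by its $n$ vertices of smallest index, which at most doubles the left side of (\ref{eq:stable}). Suppose the assertion fails. By Lemma~\ref{le:rigid}, along a subsequence of $N$ and for one choice of $m/n$, the following event has probability at least some $p>0$: the output is an $(m,\Delta)$-rigid set of $n$ vertices spanning at most $kn$ edges. Call this event success. Here $\Delta=\delta nL$ in case (i) and $\Delta=\epsilon kL\Lambda\nu/2$ in case (ii).

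Put $R=\lceil4/\delta\rceil+1$ in case (i) and $R=\lceil L/k\rceil$ in case (ii). For large $D$,
\begin{equation}
(R-1)\Delta/2\ge2nL,\qquad n\ln Q\le\Delta/4 .
\label{eq:R}
\end{equation}
Put $\eta=1/(DR^2)$. The union of $R$ outputs has $\zeta=O(L^2/D)$, so the bound of Lemma~\ref{le:moment} will be at most $e^{2\nu+o(N)}$.

\emph{Step 1: a successful path.} Apply independent moves to $G$, keeping the owners and the internal randomness fixed. This Markov chain is stationary, with a self-adjoint kernel $P$. By (\ref{eq:stable}) there is an even $h=h_N\to\infty$, with $h=o(N)$, such that $h$ moves change the output in $o(N)$ vertices on average. We observe the chain every $h$ moves.

Call a transition good if both its ends are successes and their outputs differ in at most $\nu/L$ vertices. If $\chi$ is the indicator of success, both ends are successes with probability $\|P^{h/2}\chi\|^2\ge p^2$. So a transition is good with probability at least $p^2/2$ for large $N$. Let $\tilde P$ be $P^h$ restricted to good transitions, which is again self-adjoint. Take an even $T$ with $CN\le hT\le2CN$, where $C$ is a large constant depending on $D$. Jensen's inequality for the spectral measure shows that $RT$ consecutive transitions are good with probability
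\begin{equation}
\langle1,\tilde P^{RT}1\rangle\ge\langle1,\tilde P1\rangle^{RT}\ge(p^2/2)^{RT}=e^{-o(N)}.
\label{eq:path}
\end{equation}

A move destroys a given edge of the matching with probability at least $1/(DN)$, and creates a given absent edge with probability at most $4/(DN)^2$. For large $C$, two matchings on the path that are at least $T$ observations apart therefore share at most $\eta N/2$ edges on average. Changing one move changes this number by at most four. By the bounded differences inequality, all such pairs share at most $\eta N$ edges, except with probability exponentially small in $N$. We fix a sequence of matchings with this property; the owners are independent of it. It suffices to show that the whole path is then good with exponentially small probability, since this contradicts (\ref{eq:path}).

\emph{Step 2: the ladder.} Suppose the path is good. Let $A_1$ be the output at time $t_1=0$. Given $A_1,\dots,A_{i-1}$, with union $U_{i-1}$, let $t_i$ be the first time in $(t_{i-1},t_{i-1}+T)$ at which the output has at least $m$ vertices outside $U_{i-1}$. We then call $i$ \emph{near}. If there is no such time, put $t_i=t_{i-1}+T$ and call $i$ \emph{far}. Let $A_i$ and $G_i$ be the output and the graph at time $t_i$. In both cases $|A_i\setminus U_{i-1}|\le m+\nu/L$.

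Let $S_i$ be the first $m$ vertices of $A_i\setminus U_{i-1}$ if $i$ is near, and of $A_i$ if $i$ is far. For $2\le i\le R$, rigidity gives a test $g_i$ on $A_i$, supported on pairs meeting $S_i$, with $\sigma_{G_i}(g_i)\ge mL+\Delta$. If $j$ is near, then $g_ig_j\equiv0$ for all $i<j$. If $j$ is far, then $t_j-t_i\ge T$ for all $i<j$. The hypothesis of Lemma~\ref{le:moment} therefore holds.

We take a union bound over all possible ladders. The times and the values of the tests contribute a factor $e^{o(N)}$. There are at most $e^{nL}$ choices for $A_1$. For each $i\ge2$ there are at most $e^{mL+\nu}$ choices for $A_i\setminus U_{i-1}$, at most $Q^n\le e^{\Delta/4}$ for the partition of the test, and at most $(eR)^n$ for the recycled part $A_i\cap U_{i-1}$.

In case (i), $(eR)^n\le e^{\Delta/4}$ for large $D$. By Lemma~\ref{le:moment}, Markov's inequality and (\ref{eq:R}), a ladder exists with probability at most
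\[
\exp\bigl(nL-(R-1)\Delta/2+(R+2)\nu+o(N)\bigr)\le e^{-nL/2}.
\]
This proves Theorem~\ref{th:log}(b).

\emph{Step 3: recycled vertices in case (ii).} For bounded $k$ the entropy $n\ln(eR)$ is comparable to $y^2\nu$ and cannot be neglected. We show that a recycled part either has a short description or contributes an additional score.

Put $\theta=\epsilon/10$ and $B=\lceil25/\theta^2\rceil$. We declare certain indices $i\ge2$ to be \emph{anchors}, in increasing order. Start from $A_i\cap U_{i-1}$ and remove the sets $A_j$ of all earlier anchors. Then, while some $A_j$ with $j<i$ contains at least $\theta n/4$ of the remaining vertices, remove the first such $A_j$. This happens at most $4/\theta$ times. Call the remainder $Z_i$, and let $i$ be an anchor if $|Z_i|>\theta n$. We cut the ladder at the $B$th anchor if there is one, and write $R'\le R$ for its length.

If $i$ is not an anchor, its recycled part consists of a subset of the union of at most $B+4/\theta$ earlier sets, together with at most $\theta n$ further vertices of $U_{i-1}$. The number of choices is at most
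\[
2^R\,2^{(B+4/\theta)n}\,(eR/\theta)^{\theta n}=\exp\bigl((\theta+o(1))L\Lambda\nu\bigr)\le e^{\Delta/4}.
\]

If $i$ is an anchor, let $F_i$ be the set of ordered pairs in $Z_i^2$ that are left after two exclusions. First, for each near $j\le i$, exclude the pairs of $A_j^2$ that meet $S_j$. These sets $S_j$ are disjoint, $S_i$ misses $Z_i$ if $i$ is near, and $|A_j\cap Z_i|<\theta n/4$ for $j<i$. So this excludes at most $|Z_i|\theta n/2$ pairs. Second, for the last far index $j\le i$, if there is one, exclude the pairs that meet $S_j$. This excludes at most $2m|Z_i|$ pairs. Since $m=o(n)$, we get $|F_i|\ge\theta^2n^2/3$, and so
\[
\sigma_{G_i}(1_{F_i})\ge\frac{D}{2N}\,(1-e^{-1})\,\frac{\theta^2n^2}{3}-kn\ge\frac{\theta^2nL}{11}.
\]
Add $1_{F_i}$ to $g_i$. The two supports are disjoint, so the scores add. The set $F_i$ is determined by the times and the sets of the ladder, so it needs no further counting.

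The hypothesis of Lemma~\ref{le:moment} still holds. Indeed, let $j<i$. If some index in $(j,i]$ is far, then $t_i-t_j\ge T$. Otherwise $i$ is near, so the old $g_i$ vanishes on $A_j^2$. Moreover $j$ is then near or is the last far index up to $i$, so $F_i$ avoids the support of the old $g_j$. Finally, if $j$ is an anchor, then $Z_i$ misses $A_j$, so $F_i$ avoids $F_j$.

Fix $R'$ and the positions of the $B'\le B$ anchors; the number of choices does not depend on $N$. Such a ladder exists with probability at most
\[
\exp\Bigl(nL+Bn\ln(eR)+(R+2)\nu-\frac{(R'-1)\Delta}{2}-\frac{B'\theta^2nL}{11}+o(N)\Bigr).
\]
Either $R'=R$ or $B'=B$, so one of the two subtracted terms is at least $2nL$. Also $Bn\ln(eR)+(R+2)\nu=o(nL)$. The probability is at most $e^{-nL/2}$, which completes the proof.
\end{proof}

\section{Comparison with the minimum attack}

We now prove Theorem~\ref{th:opt}. Define
\[
\Phi_\kappa(x)=\int_0^x s\,J\bigl(\min\{1,\kappa/s\}\bigr)\,ds .
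\]
Then $\Phi_0(x)=x^2/2$, and $\Phi_\kappa(x)/x=\kappa(\sinh\ell-\ell)$ for $x=\kappa e^\ell\ge\kappa>0$. So $\Phi_\kappa(x)/x$ is nondecreasing and crosses $1$ at $\xo$.

\emph{The gap.} We have $\xa\ge\max\{1,\kappa\}$, by taking $W=0$ or $W=1$. Let $W$ satisfy (\ref{eq:program}) with $x\ge1$. Jensen's inequality and the first constraint give $\iint J(W)\ge\Phi_\kappa(x)$. The second constraint and $J\le1$ give $\iint J(W)\le\int_0^x\min\{t,1\}\,dt$. Hence $\xa$ is finite and
\begin{equation}
\Phi_\kappa(\xa)\le\xa-\tfrac12 .
\label{eq:gap}
\end{equation}
This proves $\xa<\xo$. As $\kappa\to0$ we have $\xo\to2$, and (\ref{eq:gap}) forces $(\xa-1)^2\to0$. As $\kappa\to\infty$ we have $\kappa\le\xa<\xo\sim\kappa$. This gives both limits of the ratio. For an example, (\ref{eq:gap}) and the trial function $W(s,t)=\min\{1,\kappa/(x-s)\}$ give $4.79<\xa(1)<5.36$, whereas $\xo(1)\approx5.64$.

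\emph{No larger core-free set exists.} By monotonicity in $K$ we may assume $\kappa>0$. Let $x>\xo$ and $n=xL\nu$. Cut a collapse order of a core-free set of $n$ vertices into $H$ equal layers, and put $s_a=x(H-a)/H$. Let $g=\max\{0,\ln(s_a/\kappa)\}$ on the pairs whose earlier vertex lies in layer $a$. Then
\[
\sigma_G(g)\ge\frac{nL}H\sum_{a:\,s_a>\kappa}\Bigl(s_a-\kappa-\frac kL\ln\frac{s_a}{\kappa}\Bigr).
\]
After division by $nL$, this tends to $\Phi_\kappa(x)/x>1$ as $D\to\infty$ and then $H\to\infty$. There are at most $e^{nL}H^n$ layered sets. Lemma~\ref{le:moment} with $R=1$ excludes all of them with high probability.

\emph{Existence.} We combine a second moment bound with concentration, as Frieze did~\cite{Frieze}. The truncation over all subsets follows the idea of Ref.~\cite{BBSV}. For the related problem of induced subgraphs of bounded maximum degree, see Ref.~\cite{KM}.

Work first in the binomial random graph with edge probability $p=(D+1)/N$. Let $0<x<\xo$ and $n=xL\nu$. Choose $\kappa'<\kappa$ (or $\kappa'=0$ if $\kappa=0$) and an arbitrarily small $\delta>0$ with $\Phi_{\kappa'}(x)/x<1-3\delta$. For $A=\{v_1<\dots<v_n\}$, let $\PP_A$ be the law in which the pair $v_iv_j$, $i<j$, has edge probability $pW_i$, where
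\[
W_i=\min\Bigl\{1,\frac{\kappa'n}{x(n-i)}\Bigr\},
\]
and other pairs are unchanged. For $Z\subset A$ let $\mathcal L_{A,Z}$ be the likelihood ratio of $\PP_A$ to $\PP$ on the pairs inside $Z$. Call $A$ \emph{flat} if $\mathcal L_{A,Z}\le D^{(1-\delta)|Z|}$ for all $Z\subset A$, and at most $\delta n$ of its vertices have $K$ or more later neighbors in $A$.

We claim that $\PP_A(A\text{ is flat})\ge1/2$ for large $D$. The number of later neighbors is binomial with mean at most $(1+o(1))\kappa'L$, so the second requirement fails with probability $o(1)$. For $|Z|\le L\nu$ the first requirement always holds, since $\mathcal L_{A,Z}\le(1-p)^{-|Z|^2/2}$.

Consider a larger $Z$. The values $J(W_i)$ are nonincreasing, and $|Z|-i\le(|Z|/n)(n-i)$. Therefore
\[
\sum_{\text{pairs in }Z}pJ(W)\le\frac{|Z|}{n}\sum_{i<n}p\,(n-i)J(W_i)\le(1-3\delta)|Z|L .
\]
For $t>0$ each pair contributes $p[W^{1+t}-(1+t)W+t]+O(p^2)\le p[tJ(W)+t^2]$ to $\ln\E_A\mathcal L_{A,Z}^t$. With $t=\delta/x$, Markov's inequality bounds the probability of failure at $Z$ by $e^{-t\delta|Z|L}\le e^{-t\delta nL/x}$. Summing over at most $2^n$ sets $Z$ proves the claim.

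Let $X=\sum_A\mathcal L_{A,A}1\{A\text{ is flat}\}$, so that $\E X\ge\frac12\binom Nn$. For two sets $A,A'$, bound $\mathcal L_{A',A\cap A'}$ by flatness. The remaining likelihood factors involve disjoint pairs and have mean one. Thus, for independent uniform $A$ and $A'$,
\[
\frac{\E X^2}{(\E X)^2}\le4\,\E D^{(1-\delta)|A\cap A'|}\le4\Bigl(1+\frac nN D^{1-\delta}\Bigr)^n\le4\exp\bigl(nxLD^{-\delta}\bigr).
\]
If $X>0$, the largest core-free set has size $Y\ge(1-\delta)n$.

We use Talagrand's inequality in the following form~\cite{AS}. Suppose $Y$ changes by at most one with each of a family of independent coordinates, and $Y\ge b$ can always be certified by $b$ coordinates. Then $\PP(Y\ge b)\,\PP(Y\le b-t\sqrt b)\le e^{-t^2/4}$. Here the coordinate of a vertex is its set of edges to vertices of larger index. We obtain
\[
\PP\bigl(Y\le(1-2\delta)n\bigr)\le4\exp\bigl(nxLD^{-\delta}-\delta^2n/4\bigr),
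\]
which tends to zero for large $D$. Apart from its loops and repeated edges, the ER graph can be coupled to lie inside the binomial graph with high probability. This settles the ER case.

We pass to the RR ensemble by repairing degrees, in the spirit of Ref.~\cite{FL}. From each ER vertex of degree $d_v>D$, free $d_v-D$ random half-edges. Hand the freed half-edges uniformly at random to the deficient vertices, so that all degrees become $D$. By exchangeability the result is an RR graph.

Call $v$ atypical if $|d_v-D|>D^{0.6}$. With high probability the atypical vertices, and also their half-edges, number at most $N/D^2$, and between $cD^{0.5}N$ and $2D^{0.6}N$ half-edges are freed, for an absolute constant $c>0$. Condition on such an ER graph, take a core-free set $A$ of $(1-2\delta)n$ vertices, and drop its atypical vertices. A freed half-edge is handed to $A$ with probability $q=O(LD^{-0.9})$, and two given ones with probability at most $q^2$. The expected number of freed half-edges matched to half-edges of $A$ is at most $2nD^{0.6}+N/D^2$. So the expected number of new edges inside $A$ is
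\[
O\bigl(nD^{0.6}q+D^{0.6}Nq^2\bigr)=O(nLD^{-0.2}).
\]
Deleting one end of each gives $Y\ge(1-3\delta)n$ in the RR graph with probability at least $1/2$. A move changes $Y$ by at most two, so $Y$ lies within $o(N)$ of its mean with high probability~\cite{Wormald}. This completes the proof of Theorem~\ref{th:opt}. \qed

\section{Outlook}

At large degree the static description of $K$-core collapse identifies both the best stable algorithm and the obstruction to improving it. For fixed $K$, the optimal pattern has only early and late vertices, in the spirit of the two-type refinement suggested in Ref.~\cite{Zhou}. By Theorem~\ref{th:small}(c), an algorithm confined to single-layer packings gains asymptotically at most a fraction $\sqrt{K/(2K-2)}$ of the second-order term. For $K$ of order $\ln D$ the threshold is approached by adding layers, and Lemma~\ref{le:dual} bounds the error in $1/\xa$ by $1/H$.

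The results have three limits. The barrier applies to stable algorithms, and it does not exclude all polynomial-time algorithms. In particular we have not shown that {\tt CTGA} is stable when it deletes one vertex at a time and prunes completely. The degree must be large, so the theorems say nothing quantitative about instances such as $D=7$, $K=3$. Lastly, our second-order term vanishes formally at $K=1$, and we do not determine the corresponding term for independent sets.

The compression argument of Lemma~\ref{le:rigid} uses only that the constraint on an edge is charged to its earlier end. It may therefore locate algorithmic thresholds for other problems whose solutions come with an elimination order.

\begin{thebibliography}{99}

\bibitem{BDSZ} A. Braunstein, L. Dall'Asta, G. Semerjian, and L. Zdeborov\'a, ``Network dismantling,'' Proc. Natl. Acad. Sci. USA {\bf 113}, 12368 (2016).

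\bibitem{GS} A. Guggiola and G. Semerjian, ``Minimal contagious sets in random regular graphs,'' J. Stat. Phys. {\bf 158}, 300 (2015).

\bibitem{Zhou} H.-J. Zhou, ``Cycle-tree guided attack of random $K$-core: Spin glass model and efficient message-passing algorithm,'' arXiv:2110.05940.

\bibitem{SPZ} C. Schmidt, H. D. Pfister, and L. Zdeborov\'a, ``Minimal sets to destroy the $k$-core in random networks,'' Phys. Rev. E {\bf 99}, 022310 (2019).

\bibitem{ZZ} J. Zhou and H.-J. Zhou, ``Hierarchical cycle-tree packing model for $K$-core attack problem,'' arXiv:2303.01007.

\bibitem{Frieze} A. M. Frieze, ``On the independence number of random graphs,'' Discrete Math. {\bf 81}, 171 (1990).

\bibitem{FL} A. M. Frieze and T. {\L}uczak, ``On the independence and chromatic numbers of random regular graphs,'' J. Combin. Theory B {\bf 54}, 123 (1992).

\bibitem{GaSu} D. Gamarnik and M. Sudan, ``Limits of local algorithms over sparse random graphs,'' Ann. Probab. {\bf 45}, 2353 (2017).

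\bibitem{RV} M. Rahman and B. Vir\'ag, ``Local algorithms for independent sets are half-optimal,'' Ann. Probab. {\bf 45}, 1543 (2017).

\bibitem{Wein} A. S. Wein, ``Optimal low-degree hardness of maximum independent set,'' Math. Stat. Learn. {\bf 4}, 221 (2021).

\bibitem{HS} B. Huang and M. Sellke, ``Strong low degree hardness for stable local optima in spin glasses,'' arXiv:2501.06427.

\bibitem{Rahman} M. Rahman, ``Factor of IID percolation on trees,'' SIAM J. Discrete Math. {\bf 30}, 2217 (2016).

\bibitem{HW} C. Hoppen and N. Wormald, ``Induced forests in regular graphs with large girth,'' arXiv:0709.3126.

\bibitem{VY} N. Varma and Y. Yoshida, ``Average sensitivity of graph algorithms,'' SIAM J. Comput. {\bf 52}, 1039 (2023).

\bibitem{GL} D. Gamarnik and Q. Li, ``Finding a large submatrix of a Gaussian random matrix,'' Ann. Statist. {\bf 46}, 2511 (2018).

\bibitem{BGG} S. Bhamidi, D. Gamarnik, and S. Gong, ``Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms,'' preprint (2025).

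\bibitem{BBSV} P. Balister, B. Bollob\'as, J. Sahasrabudhe, and A. Veremyev, ``Dense subgraphs in random graphs,'' Discrete Appl. Math. {\bf 260}, 66 (2019).

\bibitem{KM} R. J. Kang and C. McDiarmid, ``The $t$-improper chromatic number of random graphs,'' Combin. Probab. Comput. {\bf 19}, 87 (2010).

\bibitem{AS} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed. (Wiley, 2016), Sec.~7.7.

\bibitem{Wormald} N. C. Wormald, ``Models of random regular graphs,'' in \emph{Surveys in Combinatorics 1999}, London Math. Soc. Lecture Note Ser. 267, pp.~239--298, Theorem~2.19.

\end{thebibliography}

\end{document}
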